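# Learning Oblique Forests and Locally Constant Networks from Generic Leaf Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that ensembles of oblique decision trees can be learned in polynomial time, under every distribution on finite-precision inputs, once their leaf values are slightly perturbed at random. The same holds after perturbing the output weights of locally constant networks, which encode trees with exponentially many leaves, and of densely connected ReLU networks of any width and depth. The splits and hidden weights are worst-case, and the learner sees one scalar label per example. The guarantee is in fact a polynomial mistake bound against adversarial inputs. The labels must be accurate to polynomially many bits; with coarse labels, or without the perturbation, the problems are cryptographically hard. The algorithm never identifies a split or a neuron. It rests on a structural theorem: at any depth, the hidden state of these models is located by a polynomial vector field of degree four on the space of first and second moments.

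## 1 Introduction

An oblique decision tree routes an input through a sequence of linear tests and returns the value stored at a leaf (Murthy et al., 1994). Sums of trees are standard regression models (Breiman, 2001; Friedman, 2001). They are trained by heuristics, and worst-case theory suggests that nothing better is possible. A single oblique tree can express an intersection of halfspaces, which is hard to learn under lattice assumptions (Klivans & Sherstov, 2009).

Lee & Jaakkola (2020) proposed to train oblique trees through the derivatives of a ReLU network. Their *locally constant network* uses $M$ neurons to represent a tree with up to $2^M$ leaves. Most of these leaves receive no training data. They pointed out that shared parameters could still determine such leaves, provided that the network can be optimized, and they supported this with experiments. This leaves open whether any efficient algorithm is guaranteed to learn these trees.

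In this work, we give such an algorithm. An adversary chooses an oblique forest, a locally constant network with a linear readout, or a densely connected ReLU network. Gaussian noise, which may be exponentially small, is added once to the leaf values or output weights. The adversary then presents inputs one at a time, and the learner predicts each label before seeing it. With high probability over the perturbation, our learner makes polynomially many mistakes on *every* input sequence, in polynomial time per round. Distribution-free PAC learning follows. The degree of the polynomial does not depend on the depth, the width or the number of trees, and no margin, rank or conditioning assumption is made.

For one explicit tree this is easy, since distinct leaf values name the leaves and any two leaves are linearly separable. For a forest or a locally constant network, a label may never repeat. We proceed in two steps. First, lattice reduction turns each label into the coordinates of the hidden state in an *unknown* basis. This step adapts a known technique. The main difficulty is the second step, which is to predict these coordinates when the data may be too degenerate to reveal the basis. We let the learner guess a mean and a covariance for the coordinates. We prove that one polynomial vector field of degree four separates every inaccurate guess from the truth. Degree is preserved by linear changes of coordinates, so the basis is never needed, and learning the field is a linear problem.

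The result concerns computational complexity. The polynomials are large, the predictor is not itself a tree, and the labels must be far more precise than measured data usually are. We show that neither the perturbation nor the precision can simply be dropped.

## 2 Related Work

Oblique trees have been trained by local search (Murthy et al., 1994), integer programming (Bertsimas & Dunn, 2017), alternating optimization (Carreira-Perpiñán & Tavallali, 2018), and gradient descent (Lee & Jaakkola, 2020; Panda et al., 2026). Cattaneo et al. (2022) prove statistical rates for oblique regression trees. These works do not give polynomial-time learning guarantees. Trees with coordinate cuts on Boolean inputs are learnable in quasi-polynomial time under every distribution (Ehrenfeucht & Haussler, 1989), and in polynomial time under perturbed product distributions (Kalai et al., 2009). We perturb the leaf values and leave the distribution arbitrary.

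For ReLU networks with one hidden layer and Gaussian inputs, polynomial-time algorithms are known when the weights are non-degenerate (Bakshi et al., 2019; Awasthi et al., 2021) or the output weights are positive (Diakonikolas et al., 2026; Zheng, 2026). The algorithm of Chen et al. (2021) handles any depth, in time exponential in the network size. Daniely (2026) learns hierarchies of arbitrary depth when many auxiliary labels expose the intermediate levels. Milli et al. (2019) reconstruct one hidden layer from gradients at chosen inputs. On the negative side, two hidden layers are hard even without label noise (Chen et al., 2022), and depth-three networks remain hard after all weights are perturbed (Daniely et al., 2023). The latter networks are layered and end in a ReLU, whereas ours end in a linear function of all the neurons.

Our first step follows the orthogonal lattice attack on the hidden subset sum problem (Nguyen & Stern, 1999). Coron & Gini (2020) continue that attack with quadratic equations and recover the hidden basis when the hidden bits are random. Our hidden states are adversarial. Lattice reduction has also been used to learn from precise labels by Gamarnik & Zadik (2018) and Song et al. (2021).

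Our second step uses three existing ideas. Relaxing quadratic equations to conditions on moments is standard (e.g., Gouveia et al., 2010). Our prediction rule solves an expected variational inequality (Zhang et al., 2025) with the ellipsoid technique of Papadimitriou & Roughgarden (2008) and Nemirovski et al. (2010), in the spirit of defensive forecasting (Vovk et al., 2005). Our update rule is the ellipsoid learner for halfspaces of Maass & Turán (1994). The new ingredient that connects these tools is the vector field of §3.4.

## 3 Methodology

We fix the models in §3.1, then place them in a common class and state the main theorem in §3.2. We extract coordinates from labels in §3.3 and construct the vector field in §3.4. The algorithm is given in §3.5–3.6.

### 3.1 Notation and basics

For an integer $B\ge1$, a number is *$B$-bit* if it is a multiple of $2^{-B}$ with absolute value at most $2^B$. The input space $\mathcal X$ consists of the vectors in $\mathbb R^D$ with $B$-bit entries. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb I[\cdot]$ for the indicator function. Logarithms are in base two, and running time is counted in bit operations.

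**Models.** An *oblique forest* is a sum of binary trees with real leaf values. Each decision node tests $\omega^\top x+\beta\ge0$ for arbitrary real $\omega$ and $\beta$.

A *densely connected ReLU network* has neurons
$$z_i=\sum_{l=1}^{D+1}W_{il}x_l+\sum_{k<i}L_{ik}a_k,\qquad a_i=\max(0,z_i),\qquad i\in[M],$$
where $x_{D+1}=1$ and the hidden weights $W,L$ are $B$-bit. Its output is an affine function of $(x,a)$.

Let $J_i=(\nabla_xa_i,\ a_i-x^\top\nabla_xa_i)$ collect the gradient and offset of neuron $i$, with the convention
$$J_{il}=\mathbb I[z_i\ge0]\Big(W_{il}+\sum_{k<i}L_{ik}J_{kl}\Big),\qquad l\in[D+1]. \tag{1}$$
A *locally constant network* outputs an affine function of $J$. This is the standard architecture of Lee & Jaakkola (2020) with a linear readout, including the offsets as in their implementation.

The *readout parameters* of a model are its leaf values, or the coefficients of its final affine function.

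**Learning.** In each round the learner receives $x\in\mathcal X$ and predicts $\hat y$. It then receives an *$n$-digit label*, that is, any multiple $y$ of $2^{-n}$ with $|y-f(x)|\le2^{-n}$. Given a tolerance $\alpha\in(0,1)$, which we take to be a power of two, the round is a *mistake* if $|\hat y-f(x)|>\alpha$. The learner knows the numerical parameters in each statement, but nothing else about the target $f$.

**Tools.** Besides polynomial-time linear programming, we use two classical results.

- *Lattice reduction* (Lenstra et al., 1982). Given a basis of an integer lattice of rank $d$, one can find in polynomial time a nonzero lattice vector at most $2^{(d-1)/2}$ times as long as the shortest one.
- *The ellipsoid method* (Grötschel et al., 1988, §3.2). Given a dimension $d$ and radii $\rho<1<\rho'$, a deterministic algorithm proposes points $X_1,X_2,\ldots\in\mathbb Q^d$. After proposing $X_j$, it receives a nonzero answer $g_j\in\mathbb Q^d$. After $T=\mathrm{poly}(d,\log(\rho'/\rho))$ answers, the set
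$$\{X:\ \|X\|\le\rho',\ \ \langle g_j,X-X_j\rangle\le0\ \text{ for all }j\le T\}$$
contains no ball of radius $\rho$. Each proposal has bit length $\mathrm{poly}(d,\log(\rho'/\rho))$. Each step takes time polynomial in this bound and the length of the answer.

### 3.2 Gated networks

All three models are built from one operation: a linear quantity is kept or set to zero according to a linear test.

**Definition 1.** A *gated network* with $N$ units computes a state $h(x)=(h_1,\dots,h_N)$ by
$$h_i=\mathbb I[t_i(x,h)\ge0]\cdot\ell_i(x,h),\qquad t_i(x,h)=\sum_{k=0}^{i-1}t_{ik}(x)h_k,\qquad \ell_i(x,h)=\sum_{k=0}^{i-1}\ell_{ik}(x)h_k .$$
Here $h_0=1$, and $t_{ik},\ell_{ik}$ are affine functions of $x$ with $B$-bit coefficients. Given $c\in\mathbb R^N$, the output is $f(x)=c^\top h(x)$.

We will also evaluate $t_i(x,\cdot)$ and $\ell_i(x,\cdot)$ at other vectors of $\mathbb R^N$, always with zeroth coordinate $1$. They are thus affine functions of the first $i-1$ coordinates.

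**Proposition 2.** *On $\mathcal X$, each of the following is a gated network with one unit per readout parameter:*

1. *an oblique forest, after $B$ is replaced by a polynomial in $B$ and $D$;*
2. *a locally constant network, or a sum of such networks;*
3. *a densely connected ReLU network.*

*The units do not depend on the vector $v$ of readout parameters, and $c=\Psi v$ for an invertible integer matrix $\Psi$ whose rows have $\ell_1$ norm at most $2$.*

The proof is a direct translation, given in Appendix A.1.

We record the sizes of the numbers involved. Put
$$A=N(D+1)4^B,\qquad Q=4^{BN},\qquad H=QA^N .$$
For $x\in\mathcal X$, the numbers $t_{ik}(x)$ and $\ell_{ik}(x)$ are multiples of $4^{-B}$, and
$$\sum_k|t_{ik}(x)|\le A,\qquad \sum_k|\ell_{ik}(x)|\le A. \tag{2}$$
By induction, the values $t_i,\ell_i,h_i$ at the true state are multiples of $4^{-Bi}$ and have absolute value at most $A^i$. After multiplication by $Q$, they are integers of absolute value at most $H$. We also put
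$$R=(NH)^N,\qquad U=2^{N+1}(N+1)R,\qquad V=(N+2)UH .$$
Each of these constants has $O(N^2(B+\log(ND)))$ bits.

Our only assumption on the target is that $c$ has no approximate integer relation with small coefficients.

**Definition 3.** For an integer $\kappa\ge1$, the vector $c$ is *$\kappa$-generic* if $\|c\|_\infty\le2^\kappa$ and $|w^\top c|\ge2^{-\kappa}$ for every nonzero $w\in\mathbb Z^N$ with $\|w\|_\infty\le V$.

**Lemma 4.** *Let $\Psi$ be as in Proposition 2, let $\|v\|_\infty\le2^B$, and let $\sigma,\delta\in(0,1)$. If $g\sim\mathcal N(0,I_N)$, then with probability at least $1-\delta$ the vector $c=\Psi(v+\sigma g)$ is $\kappa$-generic for*
$$\kappa=\Big\lceil\log\frac{4(2V+1)^N}{\sigma\delta}\Big\rceil .$$

This follows from a union bound (Appendix A.2). We can now state the main result.

**Theorem 5.** *There is a deterministic learner with the following guarantee. Let $f$ be any gated network whose vector $c$ is $\kappa$-generic, and let the labels have $n=\kappa+\lceil\log(8V^2/\alpha)\rceil$ digits. On every sequence of inputs from $\mathcal X$, the number of mistakes and the time per round are at most $\mathrm{poly}(N,D,B,\kappa,\log(1/\alpha))$.*

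**Corollary 6.** *Take any model in Proposition 2 with $N$ readout parameters, each of absolute value at most $2^B$. Add independent $\mathcal N(0,\sigma^2)$ noise to these parameters. There is a bound*
$$\Lambda=\mathrm{poly}\Big(N,D,B,\log\frac1{\sigma\delta\alpha}\Big)$$
*such that, with probability at least $1-\delta$, the perturbed model $f$ has both properties below, using labels with at most $\Lambda$ digits.*

1. *It is learned with at most $\Lambda$ mistakes on every input sequence, in time $\Lambda$ per round.*
2. *For every distribution on $\mathcal X$ and every $\epsilon\in(0,1)$, it is learned from random examples in time $\Lambda/\epsilon$. With probability at least $1-\delta$ over the examples, the resulting predictor $\hat f$ satisfies $\Pr_x[\,|\hat f(x)-f(x)|>\alpha\,]\le\epsilon$, and it can be evaluated in time $\Lambda$.*

### 3.3 Coordinates from labels

The learner stores labels $y_1,\dots,y_r$ of inputs $x^1,\dots,x^r$ whose states are linearly independent. Let
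$$\Phi=[\,h(x^1)\ \cdots\ h(x^r)\,]\in\mathbb R^{N\times r}.$$
The learner does not know $\Phi$. It can nevertheless express a new state in terms of the columns of $\Phi$.

**Lemma 7.** *Under the assumptions of Theorem 5, the stored labels and the label of an input $x$ suffice to decide, in polynomial time, whether $h(x)$ lies in the column space of $\Phi$. If it does, one can compute the vector $u\in\mathbb Q^r$ with $\Phi u=h(x)$, and $\|u\|_\infty\le R$.*

*Proof.* Write $x^{r+1}=x$ and let $y_{r+1}$ be its label. Apply lattice reduction to the integer lattice
$$\Big\{\Big(b,\ 2^n\sum_{k=1}^{r+1}b_ky_k\Big):\ b\in\mathbb Z^{r+1}\Big\},$$
which has rank $r+1\le N+1$. We show that the returned vector has norm at most $U$ exactly when $h(x)$ lies in the column space.

Suppose first that $h(x)=\Phi u$. The vectors $Qh(x^k)$ have integer entries bounded by $H$. Cramer's rule therefore gives an integer vector $b$ with
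$$\sum_kb_kh(x^k)=0,\qquad b_{r+1}\ne0,\qquad \|b\|_\infty\le r!\,H^r\le R .$$
In particular, $\|u\|_\infty\le R$. Since $\sum_kb_kf(x^k)=0$, the last coordinate of the corresponding lattice vector is at most $(N+1)R$ in absolute value. That vector has norm at most $2(N+1)R$, so the returned vector has norm at most $U$.

Conversely, take any nonzero lattice vector of norm at most $U$, with coefficients $b$. The vector $w=Q\sum_kb_kh(x^k)$ is integral, and $\|w\|_\infty\le(N+1)UH\le V$. Moreover,
$$|w^\top c|=Q\Big|\sum_kb_kf(x^k)\Big|\le Q\,2^{-n}\big(U+(N+1)U\big)\le2^{-n}V<2^{-\kappa}.$$
Genericity forces $w=0$. The stored states are independent and $b\neq0$, so $b_{r+1}\ne0$. Hence $h(x)=\Phi u$ with $u_k=-b_k/b_{r+1}$. ∎

The lemma provides $u$ only after the label has been revealed. It remains to predict $u$ from $x$.

### 3.4 A polynomial field that locates the state

Each unit satisfies the quadratic equation $h_i(h_i-\ell_i)=0$, and the sign of its test selects one of the two roots. We show that these two facts control the distance between the true state and an *arbitrary random vector*, using only the first two moments of that vector.

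To remove ties, set $\tau_i=2Qt_i+1$. At the true state, $\tau_i$ is an odd integer. Therefore
$$1\le|\tau_i(x,h(x))|\le3H, \tag{3}$$
and $\tau_i$ is positive exactly when $t_i\ge0$.

**Lemma 8.** *Fix $x\in\mathcal X$, write $h=h(x)$, and suppress $x$ in $\ell_i$ and $\tau_i$. Let $\xi$ be a random vector in $\mathbb R^N$ with mean $\bar\xi$ and finite second moments. Define*
$$q_i=\mathbb E\big[\xi_i(\xi_i-\ell_i(\xi))\big],\qquad s_i=\tau_i(\bar\xi)\,\big(\ell_i(\bar\xi)\,h_i-\bar\xi_i\,\ell_i(h)\big).$$
*Then, with $\lambda=53H^4$,*
$$\mathbb E\|\xi-h\|^2\le4\sum_{i=1}^N\lambda^{N-i}\big(s_i+|\tau_i(h)|\,q_i\big). \tag{4}$$

As a toy example, take a single split, so that $\ell_1=1$ and $h_1=\mathbb I[\tau_1>0]$. Then $s_1=\tau_1(h_1-\bar\xi_1)$ and $q_1=\mathbb E\xi_1^2-\bar\xi_1$. On either side of the split,
$$s_1+|\tau_1|q_1=|\tau_1|\,\mathbb E(\xi_1-h_1)^2 .$$
In a deep network, errors in earlier units disturb this identity. The antisymmetric factor in $s_i$ is chosen so that the disturbance is a product of two errors. Squared errors then obey a linear recursion, and the weights in (4) have polynomially many bits.

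*Proof.* Let $o_i=\mathbb I[\tau_i(h)>0]$, so that $h_i=o_i\ell_i(h)$. Define
$$\zeta_i=\xi_i-o_i\ell_i(\xi),\qquad \Delta_i=\ell_i(\xi)-\ell_i(h),$$
$$e_i=\mathbb E\zeta_i^2,\qquad E_i=\sum_{k=1}^{i}\mathbb E(\xi_k-h_k)^2,\qquad E_0=0 .$$
Then $\xi_i-h_i=\zeta_i+o_i\Delta_i$.

For both values of $o_i$, we have
$$\xi_i(\xi_i-\ell_i(\xi))=\zeta_i^2+(2o_i-1)\,\zeta_i\,\ell_i(\xi).$$
Take expectations and multiply by $|\tau_i(h)|$. Since $2o_i-1$ is the sign of $\tau_i(h)$,
$$|\tau_i(h)|\,q_i=|\tau_i(h)|\,e_i+\tau_i(h)\,\ell_i(h)\,\mathbb E\zeta_i+\tau_i(h)\,\mathbb E[\zeta_i\Delta_i].$$
Since $\ell_i$ is affine and $h_i=o_i\ell_i(h)$, we also have
$$s_i=\tau_i(\bar\xi)\,\ell_i(h)\,\big(o_i\ell_i(\bar\xi)-\bar\xi_i\big)=-\tau_i(\bar\xi)\,\ell_i(h)\,\mathbb E\zeta_i .$$
Write $\gamma_i=s_i+|\tau_i(h)|q_i$. Adding the last two displays gives
$$\gamma_i=|\tau_i(h)|\,e_i+\big(\tau_i(h)-\tau_i(\bar\xi)\big)\ell_i(h)\,\mathbb E\zeta_i+\tau_i(h)\,\mathbb E[\zeta_i\Delta_i]. \tag{5}$$

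The functions $\tau_i$ and $\ell_i$ involve only coordinates before $i$. Hence (2) yields
$$|\tau_i(h)-\tau_i(\bar\xi)|\le2H\sqrt{E_{i-1}},\qquad \mathbb E\Delta_i^2\le H^2E_{i-1}.$$
We insert these bounds into (5), together with (3) and $|\ell_i(h)|\le H$. By Cauchy–Schwarz,
$$\gamma_i\ \ge\ e_i-5H^2\sqrt{e_iE_{i-1}}\ \ge\ \tfrac12e_i-\tfrac{25}2H^4E_{i-1}.$$
Thus $e_i\le2\gamma_i+25H^4E_{i-1}$, and
$$E_i\le E_{i-1}+2e_i+2\,\mathbb E\Delta_i^2\le4\gamma_i+(1+50H^4+2H^2)E_{i-1}\le4\gamma_i+\lambda E_{i-1}.$$
Unrolling this recursion proves (4). ∎

We now pass to the learner's coordinates. Let $1\le r\le N$. A *guess* is a pair $X=(m,S)$, where $m\in\mathbb R^r$ and $S$ is a symmetric $r\times r$ matrix. Listing $m$ and the upper triangle of $S$ identifies $X$ with a point of $\mathbb R^p$, where $p=r+r(r+1)/2$. The admissible guesses form the set
$$\mathcal K=\{X=(m,S):\ S\succeq mm^\top,\ \ \|X\|_\infty\le R^2\}.$$
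This set is convex, since its first condition is equivalent to
$$\begin{pmatrix}1&m^\top\\ m&S\end{pmatrix}\succeq0. \tag{6}$$
It does not depend on the target. It contains $X_u=(u,uu^\top)$ whenever $\|u\|_\infty\le R$.

Let $G_\Theta(x,X)\in\mathbb R^p$ denote the polynomial map of degree at most four in $(x,X)$ with coefficient vector $\Theta\in\mathbb R^P$. The dimension $P=p\binom{D+p+4}{4}$ is polynomial in $N$ and $D$, and $G_\Theta$ is linear in $\Theta$.

**Theorem 9.** *Fix a gated network, a matrix $\Phi\in\mathbb R^{N\times r}$ with entries bounded by $H$, and $\eta\in(0,1)$. Put $K=36NH^2\lambda^{2N}/\eta$. There is a vector $\Theta^*$ with $\|\Theta^*\|\le28KN^5H^6$ such that*
$$\langle G_{\Theta^*}(x,X),\,X-X_u\rangle\ \ge\ \|\Phi m-h(x)\|^2-\eta \tag{7}$$
*for all $x\in\mathcal X$, all $X=(m,S)\in\mathcal K$, and all $u$ with $\Phi u=h(x)$.*

*Proof.* Let $u'$ be Gaussian with mean $m$ and covariance $S-mm^\top$. Apply Lemma 8 to $\xi=\Phi u'$. The factor $|\tau_i(h)|$ in (4) is not a polynomial in $(x,X)$, so we replace it using
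$$4\lambda^{N-i}|\tau_i(h)|\,q_i\le12H\lambda^N|q_i|\le Kq_i^2+\eta/N .$$
Together with Jensen's inequality, this gives
$$\|\Phi m-h\|^2-\eta\ \le\ \sum_{i=1}^N\big(4\lambda^{N-i}s_i+Kq_i^2\big). \tag{8}$$
It remains to write the right-hand side as a linear form in $Y=X-X_u$ whose coefficients are fixed polynomials in $(x,X)$.

For $s_i$, we have $\bar\xi=\Phi m$ and
$$s_i=\tau_i(x,\bar\xi)\Big(\bar\xi_i\sum_{k=1}^{i-1}\ell_{ik}(x)(\bar\xi_k-h_k)-\ell_i(x,\bar\xi)(\bar\xi_i-h_i)\Big).$$
The vector $\bar\xi-h=\Phi(m-u)$ is linear in $Y$. Its coefficients in this expression have degree at most four in $(x,m)$.

For $q_i$, expanding the expectation gives a function $q_i(x,X)$ that is linear in $X$, with coefficients affine in $x$. Moreover,
$$q_i(x,X_u)=h_i\big(h_i-\ell_i(x,h)\big)=0 .$$
Hence $q_i^2=q_i(x,X)\,q_i(x,Y)$. This is linear in $Y$, with coefficients of degree at most three.

These expressions depend only on the network and $\Phi$. Their weighted sum defines $\Theta^*$, and (8) becomes (7).

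To bound $\Theta^*$, measure a polynomial by the sum of the absolute values of its coefficients. This norm is submultiplicative. The polynomials $\bar\xi_k$, $\ell_i(x,\bar\xi)$ and $\tau_i(x,\bar\xi)$ have norms at most $NH$, $NH^2$ and $3NH^2$. Thus $s_i$ has norm at most $6N^3H^5$, and $q_i$ has norm at most $2N^2H^3$. Since $\lambda^N\le K$, the sum in (8) has norm at most $28KN^5H^6$. ∎

**Discussion.** The state $h(x)$ can be discontinuous and can have exponentially many pieces. Theorem 9 describes it implicitly by one polynomial map of constant degree. Depth affects only the number of variables and the bit length of the coefficients. The unknown basis is absorbed into $\Theta^*$, and the left-hand side of (7) is linear in $\Theta^*$.

### 3.5 Prediction with an arbitrary field

During learning, the current field may be far from $G_{\Theta^*}$ and need not have any structure. We therefore need a prediction rule whose guarantee holds for every field.

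**Lemma 10.** *Given rational $\Theta$, $x$ and $\eta\in(0,1)$, one can compute in polynomial time rational points $X_j\in\mathcal K$ and probability weights $\mu_j$ such that*
$$\sum_j\mu_j\langle G_\Theta(x,X_j),\,X_j-X\rangle\le\eta\qquad\text{for all }X\in\mathcal K. \tag{9}$$

This is an instance of known results (Nemirovski et al., 2010; Zhang et al., 2025). A short proof is included in Appendix A.3.

For $\Theta=\Theta^*$, inequalities (7) and (9) force the average of the vectors $\Phi m_j$ to be close to $h(x)$. For any other $\Theta$, an inaccurate average yields a hyperplane separating $\Theta$ from $\Theta^*$. The learner uses this hyperplane as its update.

### 3.6 Computation and learning

Set $\eta=\big(\alpha/(8N2^\kappa)\big)^2$. The learner maintains the stored labels $y_1,\dots,y_r$, initially none. When $r\ge1$, it also maintains a run of the ellipsoid method in $\mathbb R^P$ with radii
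$$\rho=\frac{\eta}{PR^{10}},\qquad \rho'=28KN^5H^6+1 .$$
Let $\Theta$ be the current proposal of this run. On input $x$, the learner proceeds as follows.

1. If $r=0$, predict $\hat y=0$. Otherwise, compute $X_j=(m_j,S_j)$ and $\mu_j$ by Lemma 10, and predict
$$\hat y=\sum_{k=1}^r\hat u_ky_k,\qquad\text{where }\hat u=\sum_j\mu_jm_j .$$
2. Receive the label $y$ and apply Lemma 7. If $h(x)$ is outside the column space of $\Phi$, store $y$, start a new ellipsoid run, and end the round.
3. Otherwise, Lemma 7 returns $u$. If $|\hat y-y|>\alpha/2$, compute the vector $Z\in\mathbb Q^P$ defined by
$$\langle\Theta',Z\rangle=\sum_j\mu_j\langle G_{\Theta'}(x,X_j),\,X_j-X_u\rangle\qquad\text{for all }\Theta'\in\mathbb R^P,$$
and give the answer $-Z$ to the ellipsoid run.

We call a round an *update* if it stores a label or answers the ellipsoid run. In every other round, the learner's memory is unchanged.

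*Proof of Theorem 5.* In a round without an update,
$$|\hat y-f(x)|\le\alpha/2+2^{-n}\le\alpha .$$
It therefore suffices to count updates. The stored states are linearly independent in $\mathbb R^N$, so at most $N$ labels are stored. While $r=0$, step 3 is reached only if $h(x)=0$. In that case $|y|\le2^{-n}$ and no update occurs.

Now fix one ellipsoid run. The matrix $\Phi$ is constant during the run. Let $\Theta^*$ be the vector that Theorem 9 gives for $\Phi$, and consider an update in step 3.

We have $\sum_k\hat u_kf(x^k)=c^\top\Phi\hat u$ and $\|\hat u\|_\infty\le R^2$. Hence
$$|c^\top(\Phi\hat u-h(x))|\ \ge\ |\hat y-y|-(NR^2+1)2^{-n}\ >\ \alpha/4,$$
where we used $NR^2+1\le V^2$. Since $\|c\|\le N2^\kappa$, it follows that $\|\Phi\hat u-h(x)\|^2>4\eta$. Averaging (7) and using convexity gives
$$\langle\Theta^*,Z\rangle\ \ge\ \sum_j\mu_j\|\Phi m_j-h(x)\|^2-\eta\ >\ 3\eta .$$
On the other hand, $X_u\in\mathcal K$ by Lemma 7, so (9) gives
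$$\langle\Theta,Z\rangle\le\eta .$$
In particular, $Z\ne0$.

Each entry of $Z$ is an average of products of a monomial of degree at most four in $(x,X_j)$ with a coordinate of $X_j-X_u$. Each entry is thus at most $R^8\cdot2R^2$ in absolute value, and $\|Z\|\le2PR^{10}$. Every $\Theta'$ within distance $\rho$ of $\Theta^*$ therefore satisfies
$$\langle\Theta',Z\rangle>3\eta-2\eta\ge\langle\Theta,Z\rangle .$$
So the ball of radius $\rho$ around $\Theta^*$ is consistent with every answer given in the run. It also lies within the ball of radius $\rho'$ around the origin. The run consequently receives fewer than $T=\mathrm{poly}(P,\log(\rho'/\rho))$ answers.

There are at most $N$ runs. Both $P$ and $\log(\rho'/\rho)$ are polynomial in $N,D,B,\kappa$ and $\log(1/\alpha)$, which bounds the number of updates. The proposals $\Theta$ have polynomial bit length throughout. By Lemmas 7 and 10, each round then takes polynomial time. ∎

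*Proof of Corollary 6.* The first part combines Proposition 2, Lemma 4 and Theorem 5.

For the second part, we use the standard conversion from mistake bounds (Angluin, 1988). Let $T'$ bound the total number of updates. Feed random examples to the learner until
$$\big\lceil\epsilon^{-1}\ln((T'+1)/\delta)\big\rceil$$
consecutive rounds pass without an update, and output the current prediction rule. Every mistake causes an update. A rule with mistake probability above $\epsilon$ therefore survives that many fresh examples with probability at most $\delta/(T'+1)$. At most $T'+1$ rules are tried, and a union bound completes the proof. ∎

**Remark 11.** For a locally constant network with $M$ neurons, $N=M(D+1)+1$. The number of mistakes is thus polynomial in $M$, even if the inputs visit exponentially many leaves of the implied tree. At all but polynomially many of these leaves, the prediction is accurate on the first visit.

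## 4 Limits of the result

The perturbation in Corollary 6 can be so small that it barely changes the function. It helps only if the labels are precise enough to reflect it.

**Proposition 12.** *Assume that pseudorandom functions exist. For locally constant networks, and for densely connected ReLU networks, the second part of Corollary 6 becomes false under either of the following changes:*

1. *the perturbation is omitted, even if the labels are exact;*
2. *the perturbation is kept, but the labels are rounded to the nearest integer.*

*Proof.* Under the assumption, polynomial-size Boolean circuits cannot be PAC learned in polynomial time (Goldreich et al., 1986). On Boolean inputs, negation is affine, and the conjunction of $a$ and $a'$ is $\max(0,a+a'-1)$. The output $C(x)$ of any circuit is therefore the output of a densely connected ReLU network of linear size.

To obtain a locally constant network, add an input coordinate $x_D$ that is always zero and is used nowhere else. Add a last neuron with $z_M=C(x)-\tfrac12+x_D$. Then $J_{MD}=C(x)$. In both models, rounding a predictor with tolerance $\alpha=1/8$ would learn $C$. This proves the first claim.

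For the second claim, take $\sigma=\delta/(4NH)$, so that $\log(1/\sigma)$ is polynomial. By Markov's inequality, $\|g\|_1\le N/\delta$ with probability at least $1-\delta$. On this event the perturbation changes every output by at most $1/4$. The rounded labels then equal $C(x)$, and rounding the predictor again learns $C$. ∎

The same argument applies to oblique forests under the lattice assumptions of Klivans & Sherstov (2009), since an intersection of halfspaces is a single tree with leaf values $0$ and $1$. In particular, the corollary does not extend to classification from thresholded outputs.

## 5 Discussion and conclusion

Oblique forests, locally constant networks and densely connected ReLU networks are learnable in polynomial time from precise labels, for all but an exponentially small fraction of readouts. No choice of splits, finite-precision hidden weights or input distribution prevents this. Any hardness result for these models with exact labels must therefore rely on readouts that nearly satisfy a short integer relation, such as repeated leaf values or zero output weights.

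Two questions remain open. The first is whether an inverse-polynomial perturbation permits learning with a smaller, but still inverse-polynomial, level of label noise. Neither Theorem 5 nor Proposition 12 covers this regime. The second is whether the learner can return a forest or network of polynomial size, which would recover the interpretability that motivates tree models.

## A Proofs

### A.1 Proof of Proposition 2

**Oblique forests.** We first make the splits integral. Fix a split, and consider the following linear system in $(\omega',\beta')$. For each $x\in\mathcal X$, require $\omega'^\top x+\beta'\ge0$ if the split accepts $x$, and $\omega'^\top x+\beta'\le-1$ otherwise. Since $\mathcal X$ is finite, a positive multiple of the original split solves this system. A minimal face of the solution set is an affine space defined by at most $D+1$ of the constraints, taken as equations. By Cramer's rule, it contains a point of bit length $\mathrm{poly}(D,B)$. Clearing denominators gives an integer split of polynomial bit length that agrees with the original on $\mathcal X$.

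Now fix one tree. Denote the children of a decision node $\nu$ by $\nu0$ and $\nu1$, where $\nu1$ is taken when the test succeeds. Let $\chi_\nu$ indicate that the input reaches $\nu$. Create one constant unit, with $t=0$ and $\ell=1$. Then, from the root downward, create for each decision node the unit
$$h_\nu=\mathbb I[\omega_\nu^\top x+\beta_\nu\ge0]\cdot\chi_\nu .$$
We have $\chi_{\mathrm{root}}=1$, $\chi_{\nu1}=h_\nu$ and $\chi_{\nu0}=\chi_\nu-h_\nu$. Each $\chi_\nu$ is therefore an affine function of earlier units with coefficients in $\{0,\pm1\}$, as Definition 1 requires. The number of units equals the number of leaves.

Let $v[\nu]$ be the value of the leaf reached from $\nu$ by always taking child $0$. Telescoping along the path of the input shows that the tree outputs
$$v[\mathrm{root}]+\sum_\nu\big(v[\nu1]-v[\nu]\big)h_\nu .$$
Each coefficient is a leaf value or a difference of two leaf values. Conversely, the coefficients determine all leaf values, from the root downward. This gives the matrix $\Psi$ for one tree. For a forest, concatenate the units and take $\Psi$ block diagonal.

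**Locally constant networks.** Use one constant unit, and one unit for each entry $J_{il}$, in increasing order of $i$. Since $a_k=\sum_{l=1}^{D+1}J_{kl}x_l$, equation (1) has the form of Definition 1 with
$$\ell=W_{il}+\sum_{k<i}L_{ik}J_{kl},\qquad t=z_i=\sum_{l'=1}^{D+1}x_{l'}\Big(W_{il'}+\sum_{k<i}L_{ik}J_{kl'}\Big).$$
For a sum of networks, concatenate the units. Here $\Psi=I$.

**Densely connected ReLU networks.** Use $D+1$ units with $t=0$ and $\ell=x_l$, and one unit with $t=\ell=z_i$ for each neuron. Again $\Psi=I$. ∎

### A.2 Proof of Lemma 4

For a nonzero $w\in\mathbb Z^N$, the vector $\Psi^\top w$ is nonzero and integral. Hence $w^\top c$ is Gaussian with standard deviation at least $\sigma$, and
$$\Pr\big[\,|w^\top c|<2^{-\kappa}\big]\le2^{-\kappa}/\sigma .$$
There are at most $(2V+1)^N$ vectors $w$ to consider. Their total failure probability is at most $\delta/4$.

Next, $2^{\kappa-1}\ge4V/\delta$ and $2^B,N\le V$. By Markov's inequality,
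$$\Pr\big[\|v+\sigma g\|_\infty>2^{\kappa-1}\big]\le\frac{N}{2^{\kappa-1}-2^B}\le\frac\delta3 .$$
Outside this event, $\|c\|_\infty\le2^\kappa$. The two failure probabilities sum to less than $\delta$. ∎

### A.3 Proof of Lemma 10

Write $G=G_\Theta(x,\cdot)$. From its coefficients, compute a bound $\Gamma\ge1$ on $\|G\|$ over the box $[-R^2,R^2]^p$. This bound has polynomial bit length.

The set $\mathcal K$ contains the ball $\mathcal B$ of radius $1/4$ around $(0,I)$. Indeed, on this ball the spectral norm of $S-I$ is at most $\sqrt2/4$, and $\|m\|^2\le1/16$.

For a rational point outside $\mathcal K$, we can find in polynomial time a rational halfspace that contains $\mathcal K$ and excludes the point. Either a box constraint fails, or symmetric Gaussian elimination finds a vector on which the quadratic form in (6) is negative. In the second case, nonnegativity on that vector is the required linear inequality.

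Set
$$\vartheta=\frac{\eta}{\eta+2pR^2\Gamma}.$$
Run the ellipsoid method in $\mathbb R^p$ with radii $\vartheta/4$ and $pR^2$ for its full number of steps. Answer a proposal $X_j$ as follows.

- If $X_j\notin\mathcal K$, record a separating halfspace and answer with its outer normal.
- If $X_j\in\mathcal K$ and $G(X_j)=0$, stop and output $X_j$ with weight one. Then (9) holds.
- Otherwise, answer with $G(X_j)$.

Suppose that the run does not stop early. Let $\mathcal I$ index the proposals in $\mathcal K$. Let $\mathcal P\supseteq\mathcal K$ be the intersection of the box with the recorded halfspaces.

We claim that no $X\in\mathcal P$ satisfies $\langle G(X_j),X_j-X\rangle>\eta$ for all $j\in\mathcal I$. If such a point existed, then $(1-\vartheta)X+\vartheta\mathcal B$ would be a ball of radius $\vartheta/4$ inside $\mathcal P$. Every point $X'$ of this ball would satisfy
$$\langle G(X_j),X_j-X'\rangle\ \ge\ (1-\vartheta)\eta-\vartheta\cdot2pR^2\Gamma=0\qquad\text{for all }j\in\mathcal I .$$
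The ball would thus be consistent with all the answers, contradicting the guarantee of the ellipsoid method.

It follows that $\mathcal I$ is nonempty and that the linear program
$$\max\big\{\gamma:\ X\in\mathcal P,\ \ \gamma\le\langle G(X_j),X_j-X\rangle\ \text{ for all }j\in\mathcal I\big\}$$
has value at most $\eta$. The program has polynomial size, so an optimal dual solution can be computed in polynomial time. Let $\mu_j$ be the multipliers of the constraints indexed by $\mathcal I$. They are nonnegative and sum to one. By strong duality,
$$\max_{X\in\mathcal P}\ \sum_{j\in\mathcal I}\mu_j\langle G(X_j),X_j-X\rangle\le\eta .$$
Since $\mathcal K\subseteq\mathcal P$, this proves (9). ∎
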